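\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}

\title{A Short Proof of the Characterization of\\ Pareto-Extension Lex-cel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto-extension Lex-cel (PEL) ranks individuals on the basis of a finite
profile of rankings of their coalitions. For a countably infinite set of
individuals, Suzuki \cite{suzuki} characterized PEL by five axioms: Lex-cel
extension, quasi-consistency, quasi-union consistency, weak coalitional
anonymity, and independence of symmetric power relations. We give a simpler,
self-contained proof of this theorem under the same assumptions. The main
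task is to show that any conflict between the rankings forces social
indifference. The original proof does so by iterating a contraction lemma.
We instead arrange disjoint copies of the profile in one Latin square, which
shows directly that every ranking has a veto.
\end{abstract}

\section{Introduction}

We consider how to rank individuals when their coalitions have been ranked
under several criteria. For one criterion, a standard answer is the
\emph{lexicographic excellence solution} (Lex-cel) \cite{blm}. It prefers the
individual who belongs to more of the best coalitions, and consults the lower
classes in turn to break ties. For several criteria, Suzuki \cite{suzuki}
proposed \emph{Pareto-extension Lex-cel} (PEL). It puts $x$ above $y$ when
Lex-cel prefers $x$ under some criterion and prefers $y$ under none. The main
theorem of that paper, its Theorem~7, characterizes PEL by five axioms.

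The difficult part of the theorem is that a single dissenting criterion blocks
a strict social preference, however many criteria oppose it. The following
example contains the idea of our proof.

\begin{example}\label{ex:square}
Research teams are ranked by publications ($A$), funding ($B$), and teaching
($C$). Lex-cel prefers researcher $x$ to researcher $y$ under $A$. Suppose that
a solution nevertheless puts $y$ above $x$. Make three copies $A^k,B^k,C^k$
($k=1,2,3$) of the data, on disjoint sets of teams, and form three long
rankings by reading the following rows from best to worst:
\[
\begin{array}{ccccc}
A^1&\succ&B^2&\succ&C^3,\\
A^2&\succ&B^3&\succ&C^1,\\
A^3&\succ&B^1&\succ&C^2.
\end{array}
\]
The new profile merges the three copies, so consistency keeps $y$ above $x$.
But every row begins with a copy of $A$, so Lex-cel prefers $x$ in every row,
and unanimity puts $x$ above $y$.
\end{example}

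Our contribution is a proof of the full characterization based on this
construction. It removes the contraction lemma and the descent on which the
proof in \cite{suzuki} rests. No criteria are counted, and the verdicts of $B$
and $C$ are never examined.

\paragraph{Related literature}
For the social ranking problem with one ranking of coalitions, see \cite{mo}.
Lex-cel is due to Bernardi, Lucchetti, and Moretti \cite{blm}, and weak
coalitional anonymity appears in \cite{amrs}. Suzuki and Horita \cite{sh}
introduced consistency under merging and showed that Lex-cel satisfies it.
Concatenation of rankings, and the fact that appending lower classes preserves
a strict Lex-cel preference, appear in \cite{sam}. The model, axioms, and
theorem below are Suzuki's \cite{suzuki}, whose proof is the only earlier one
known to us. We retain two of its ideas: copying a profile by adding an unused
individual to every coalition, and deleting a tied ranking after relabeling it
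to be symmetric. All the facts that we use are proved here.

Cyclic arrangements are classical in voting theory. They go back to
Condorcet's paradox and are a standard tool for veto theorems under
acyclicity; see \cite{bd,bp} for such theorems. In particular, Blair and
Pollak \cite{bp} use acyclicity to characterize Sen's Pareto extension rule
\cite{sen}, on which PEL is modeled. We adapt this tool to a setting with no
acyclicity axiom, by rotating copies of a profile instead of alternatives.

\paragraph{Roadmap of the paper}
Section~\ref{sec:model} recalls the model and the axioms.
Section~\ref{sec:main} states the theorem and compares the two proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the
complete proof. Appendix~\ref{app:ind}, which is not needed for it, shows that
the axiom used for copying cannot be dropped.

\section{Model}\label{sec:model}

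\subsection{Basic model}

Let $X$ be a countably infinite set of individuals. A \emph{coalition} is a
finite subset of $X$, and $\mathcal X$ denotes the set of coalitions. A
\emph{power relation} $\succsim$ is a complete and transitive relation on a
finite subset of $\mathcal X$, called its \emph{domain}.\footnote{Completeness
has its usual meaning, which is also the one used in the proofs of
\cite{suzuki}: any two elements, distinct or not, are comparable.} A
\emph{profile} $\pi=\mset{\succsim_1,\dots,\succsim_n}$ is a finite multiset of
power relations, called its \emph{members}. The sum $\pi_1+\pi_2$ of two
profiles adds multiplicities.

\begin{definition}
A \emph{social ranking solution} (SRS) $R$ assigns to each profile $\pi$ a
complete relation $R_\pi$ on $X$. We write $P_\pi$ for its strict part and
$I_\pi$ for its indifference part.
\end{definition}

Suppose that $\succsim$ has equivalence classes
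$\Sigma_1\succ\dots\succ\Sigma_l$. Let $\theta_\succsim(x)$ be the vector whose
$k$-th entry is the number of coalitions in $\Sigma_k$ containing $x$.
\emph{Lex-cel} is the relation $L_\succsim$ on $X$ that compares these vectors
lexicographically. Thus, for a given pair $x,y$, it is determined by
\[
d_\succsim:=\theta_\succsim(x)-\theta_\succsim(y).
\]
We say that $\succsim$ \emph{favors $x$} if the first nonzero entry of
$d_\succsim$ is positive, \emph{favors $y$} if that entry is negative, and is
\emph{tied} if $d_\succsim=0$.

\subsection{Inter-profile axioms}

Let $\succsim'$ and $\succsim''$ have disjoint domains. A \emph{merging sum} of
them is any power relation on the union of the domains that restricts to
$\succsim'$ on the first and to $\succsim''$ on the second. One example is the
\emph{concatenation} ${\succsim'}\cdot{\succsim''}$, which places the whole
first domain strictly above the second. For profiles with equally many
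members, we write $\pi\in\pi_1\oplus\pi_2$ if the three profiles can be listed
so that, for every $i$, the $i$-th member of $\pi$ is a merging sum of the
$i$-th members of $\pi_1$ and $\pi_2$.

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \emph{quasi-consistency} (QCON) if $xP_{\pi_1}y$ and $xP_{\pi_2}y$ always
imply $xP_\pi y$ for every $\pi\in\pi_1\oplus\pi_2$;
\item \emph{quasi-union consistency} (QUCON) if $xP_{\pi_1}y$ and
$xP_{\pi_2}y$ always imply $xP_{\pi_1+\pi_2}y$.
\end{itemize}
\end{definition}

\subsection{Complementary axioms}

For a permutation $\tau$ of $\mathcal X$, we obtain $\succsim^\tau$ and
$\pi^\tau$ from $\succsim$ and $\pi$ by replacing each coalition $S$ with
$\tau(S)$. The permutation is \emph{$\{x,y\}$-invariant} if
$\tau(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$. For a given pair $x,y$, let
$\sigma(S)$ be the result of interchanging $x$ and $y$ in $S$. A power relation
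is \emph{symmetric} in $x,y$ if ${\succsim^\sigma}={\succsim}$.

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \emph{Lex-cel extension} (LE) if $R_{\mset{\succsim}}=L_\succsim$ for
every power relation $\succsim$;
\item \emph{weak coalitional anonymity} (WCA) if $R_\pi$ and $R_{\pi^\tau}$
agree on $\{x,y\}$ whenever $\tau$ is $\{x,y\}$-invariant;
\item \emph{independence of symmetric power relations} (ISPR) if $R_\pi$ and
$R_{\pi+\mset{\succsim}}$ agree on $\{x,y\}$ whenever $\succsim$ is symmetric
in $x,y$.
\end{itemize}
\end{definition}

\section{Extending Lex-cel}\label{sec:main}

\subsection{Characterization of PEL}

The SRS $R^{PEL}$ is defined by
\begin{equation}\label{eq:pel}
xP^{PEL}_\pi y\iff\text{some member of $\pi$ favors $x$ and no member favors $y$},
\end{equation}
with indifference when neither individual is strictly above the other.

\begin{theorem}[{Suzuki \cite[Theorem 7]{suzuki}}]\label{thm:main}
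$R^{PEL}$ satisfies LE, QCON, QUCON, WCA, and ISPR, and it is the only SRS
that does.
\end{theorem}

Uniqueness follows from three facts about a fixed pair $x,y$: unanimous members
decide the comparison, each member has a veto, and tied members can be deleted.
The proof is in Appendix~\ref{app:proof}.

\subsection{Discussion}

\paragraph{Comparison with the original proof}
Suppose that $xP_\pi y$, although $a>0$ members favor $x$ and $b>0$ members
favor $y$. Lemma~2 of \cite{suzuki} sorts the members by their verdicts and
matches them with those of a copy, through a piecewise bijection depending on
$a$ and $b$. It chooses an order of concatenation for each matched pair, and
verifies that $a$ falls while $b$ stays positive. This construction is repeated
on each new profile until $a=0$. We replace the lemma and the descent by the
single formula \eqref{eq:square}. It requires only that a dissenting member be
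listed first, and the resulting profile is unanimous by inspection.

Our treatment of ties follows Lemma~1 of \cite{suzuki}. We shorten it by
relabeling only the coalitions on $y$'s side, so that it needs no auxiliary
individuals.

\paragraph{The role of the axioms}
The descent in \cite{suzuki} ends at a profile that may contain tied members,
and so it appeals to ISPR. The profile \eqref{eq:square} has no tied members.
Hence our argument yields the veto from four axioms.

\begin{proposition}\label{prop:veto}
Let $R$ satisfy LE, QCON, QUCON, and WCA. If some member of $\pi$ favors $x$
over $y$, then $xR_\pi y$.
\end{proposition}

\begin{proof}
See Steps 1 and 2 in Appendix~\ref{app:proof}, neither of which uses ISPR.
\end{proof}

In this argument WCA serves only to supply disjoint copies. It is nevertheless
indispensable, even when ISPR is assumed (Appendix~\ref{app:ind}).

\section{Conclusion}\label{sec:conclusion}

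The veto in PEL has a direct explanation. By merging copies of a profile, one
can place any chosen criterion at the top of every ranking, where its strict
Lex-cel preference prevails. Table~\ref{tab:summary} records where each axiom
enters the proof of uniqueness.

\begin{table}[htbp]
\centering
\caption{Use of the axioms}\label{tab:summary}
\begin{tabular}{cll}
\toprule
Step & Conclusion & Derived from\\
\midrule
1 & Unanimous members decide & LE, QUCON\\
2 & Each member has a veto & Step 1, WCA, QCON\\
3 & Tied members can be deleted & WCA, ISPR\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proof of the theorem}\label{app:proof}

\begin{proof}[Proof of uniqueness]
Let $R$ satisfy the five axioms, and fix distinct $x,y\in X$. Each step also
holds with $x$ and $y$ interchanged.

\medskip\noindent\textbf{Step 1.}
\emph{If $\pi$ is nonempty and all its members favor $x$, then $xP_\pi y$.}

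LE gives this for each member alone, and QUCON gives it for their sum.

\medskip\noindent\textbf{Step 2.}
\emph{If some member of $\pi$ favors $x$, then $xR_\pi y$.}

Let $\pi=\mset{\succsim_1,\dots,\succsim_n}$, where $\succsim_1$ favors $x$, and
suppose that $yP_\pi x$. Choose distinct $z_1,\dots,z_n\in X\setminus\{x,y\}$
that belong to no coalition ranked in $\pi$. Let
$\pi^k=\mset{\succsim_1^k,\dots,\succsim_n^k}$ be the copy of $\pi$ in which
$z_k$ is added to every coalition. Different copies share no coalition. The
copy $\pi^k$ is the image of $\pi$ under the $\{x,y\}$-invariant permutation
$S\mapsto S\mathbin{\triangle}\{z_k\}$ (symmetric difference), so WCA gives
$yP_{\pi^k}x$.

Reading superscripts modulo $n$, define
$\pi^*=\mset{\sqsupseteq_1,\dots,\sqsupseteq_n}$ by
\begin{equation}\label{eq:square}
{\sqsupseteq_i}:={\succsim_1^{\,i}}\cdot{\succsim_2^{\,i+1}}\cdot\ldots\cdot
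{\succsim_n^{\,i+n-1}}.
\end{equation}
For each $k$, the $n$ members of $\pi^k$ are distributed one to each
$\sqsupseteq_i$. Hence $\pi^*$ is obtained by merging $\pi^1,\dots,\pi^n$ in
succession. Explicitly, if $\pi^*_k$ is the result of restricting each
$\sqsupseteq_i$ to the coalitions of the first $k$ copies, then
$\pi^*_1=\pi^1$, $\pi^*_k\in\pi^*_{k-1}\oplus\pi^k$ for $k\ge2$, and
$\pi^*_n=\pi^*$. Thus QCON gives $yP_{\pi^*}x$.

However, each $\sqsupseteq_i$ begins with a copy of $\succsim_1$, and so favors
$x$. Step~1 gives $xP_{\pi^*}y$, a contradiction.

\medskip\noindent\textbf{Step 3.}
\emph{If $\succsim$ is tied, then $R_{\pi+\mset{\succsim}}$ and $R_\pi$ agree
on $\{x,y\}$.}

Each class of $\succsim$ has as many coalitions containing $x$ but not $y$ as
coalitions containing $y$ but not $x$. So the coalitions of these two kinds in
the domain can be listed as $S_1,\dots,S_m$ and $T_1,\dots,T_m$, respectively,
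with $S_j\sim T_j$ for all $j$. Extend the injection $T_j\mapsto\sigma(S_j)$ to
a permutation $\tau$ of the finite set
$\{T_1,\dots,T_m\}\cup\{\sigma(S_1),\dots,\sigma(S_m)\}$, and let $\tau$ fix all
other coalitions. Every coalition in this set contains $y$ but not $x$, so
$\tau$ is $\{x,y\}$-invariant. Each class of $\succsim^\tau$ consists of pairs
$S_j,\sigma(S_j)$ and of coalitions fixed by $\sigma$, so $\succsim^\tau$ is
symmetric. By WCA, ISPR, and WCA in turn, $R$ compares $x$ and $y$ identically
at
\[
\pi+\mset{\succsim},\qquad \pi^\tau+\mset{\succsim^\tau},\qquad
\pi^\tau,\qquad \pi.
\]

\medskip\noindent\textbf{Conclusion.}
By Step~3 and \eqref{eq:pel}, it suffices to compare $R$ with $R^{PEL}$ on
$\{x,y\}$ at a profile $\pi$ with no tied members. If $\pi$ is empty, add the
tied relation whose only coalition is $\{x,y\}$; then Step~3 and LE give
$xI_\pi y$. Otherwise, either all members favor the same individual, who is
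ranked higher by Step~1, or each individual is favored by some member, and
$xI_\pi y$ by Step~2. These are the verdicts of $R^{PEL}$.
\end{proof}

\begin{proof}[Proof that $R^{PEL}$ satisfies the axioms]
LE and QUCON are immediate from \eqref{eq:pel}. WCA holds because an
$\{x,y\}$-invariant permutation leaves each $d_\succsim$ unchanged. If
$\succsim$ is symmetric, then $\sigma$ maps its $k$-th class onto its $k$-th
class for every $k$, so $\succsim$ is tied. This gives ISPR.

For QCON, let $\succsim$ be a merging sum of $\succsim'$ and $\succsim''$.
Counting the two domains separately expresses $d_\succsim$ as the sum of
$d_{\succsim'}$ and $d_{\succsim''}$, each with zeros inserted at the classes
that miss its domain. Inserting zeros preserves the first nonzero entry. A sum
of two lexicographically nonnegative vectors is nonnegative, and is positive if
either summand is. Therefore:
\begin{equation}\label{eq:merge}
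\begin{gathered}
\text{if neither $\succsim'$ nor $\succsim''$ favors $y$, then $\succsim$ does not favor $y$;}\\
\text{if in addition one of them favors $x$, then $\succsim$ favors $x$.}
\end{gathered}
\end{equation}
Now let $xP^{PEL}_{\pi_1}y$, $xP^{PEL}_{\pi_2}y$, and
$\pi\in\pi_1\oplus\pi_2$. By \eqref{eq:merge}, no member of $\pi$ favors $y$
and some member favors $x$. Hence $xP^{PEL}_\pi y$.
\end{proof}

\section{Independence of weak coalitional anonymity}\label{app:ind}

The independence of WCA is asserted in \cite{suzuki} by means of a solution
called Pareto-extension split Lex-cel. That solution puts $y$ above $x$ at the
single power relation $\{x,z\}\sim\{y\}$, where Lex-cel is indifferent, so it
violates LE as well. The assertion is nevertheless correct.

\begin{proposition}
Some SRS satisfies LE, QCON, QUCON, and ISPR, but violates the conclusion of
Proposition~\ref{prop:veto}, and hence violates WCA.
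\end{proposition}

\begin{proof}
Fix distinct $x,y\in X$, and call a power relation \emph{marked} if the
coalition $\{x\}$ is in its domain. Let $R$ agree with $R^{PEL}$, except that
for this one pair we set $xP_\pi y$ whenever
\begin{equation}\label{eq:marked}
\text{some marked member of $\pi$ favors $x$, and every member favoring $y$ is marked.}
\end{equation}
Condition \eqref{eq:marked} excludes $yP^{PEL}_\pi x$, so strict preference
changes only for the ordered pair $(x,y)$. It changes nothing at one-member
profiles and ignores tied members, so LE and ISPR hold.

Let $xP_{\pi_1}y$ and $xP_{\pi_2}y$, and let $\pi=\pi_1+\pi_2$ or
$\pi\in\pi_1\oplus\pi_2$. If $R^{PEL}$ puts $x$ above $y$ at both $\pi_1$ and
$\pi_2$, it does so at $\pi$. Otherwise one of the two profiles satisfies
\eqref{eq:marked}, and has a marked member $\succsim$ favoring $x$. In both
profiles every member favoring $y$ is marked, so their sum satisfies
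\eqref{eq:marked}. In a merging sum, any member favoring $y$ has a part
favoring $y$ by \eqref{eq:merge}, and is therefore marked. The partner of
$\succsim$ is unmarked, because their domains are disjoint, and so it does not
favor $y$. Their merging sum is thus marked and, by \eqref{eq:merge}, favors
$x$. Again \eqref{eq:marked} holds at $\pi$. This proves QUCON and QCON.

Finally, at the profile with the two members $\{x\}\succ\{y\}$ and
$\{y\}\succ\{x\}$, we have $xP_\pi y$ although one member favors $y$.
\end{proof}

\end{document}
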